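# Distributed Optimization with Quantized Communication and Certified Stopping: The Price of Confidence in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that minimize a sum of convex costs over a bandwidth-limited network must eventually decide to stop. We determine how many bits this decision costs when the curvature of the sum is unknown. In dimension $p$, the nodes may stop farther than $\varepsilon$ from the minimizer only with probability $\delta$. We prove that every protocol with this guarantee needs $\Omega(p\min\{p,\log(1/\delta)\})$ bits. This holds with unlimited local computation, on least-squares problems of constant condition number whose starting point is already $\varepsilon$-accurate. A quantized zooming algorithm for directed networks matches the bound. For two nodes, a sufficiently large fixed condition number, initial scale $R$ and $e^{-p}\le\delta\le1/p$, the optimal cost is $\Theta(p\log(R/(\varepsilon\delta)))$ bits. Thus one bit of confidence costs as much as one bit of accuracy. Deterministic stopping at condition number $\kappa$ needs $\Omega(p^2\log\kappa)$ bits, so for quadratic costs it is optimal to exchange the Hessians.

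**Index Terms.** Distributed optimization, quantization, stopping, communication complexity, sensor fusion.

## I. Introduction

**Motivation.** Rikos, Jiang, Charalambous and Johansson [1] ask for algorithms that use short messages over directed networks and terminate with a performance guarantee. Their nodes stop once all local gradients and all local cost improvements are below given thresholds.

This rule does not control the distance to the solution. For the costs $(x-1)^2/2$ and $(x+1)^2/2$, a gradient threshold below $1$ is never met. If every cost is $\nu(x-R)^2/2$ with $\nu$ tiny, the thresholds are met near the origin, at distance about $R$ from the minimizer.

Testing the average gradient repairs the first defect. The second is more serious, because a small gradient implies a small distance only through a curvature bound. Curvature is often a collective property: no single sensor determines a target, although the sensors jointly do. The question behind [1] is therefore how much the nodes must communicate in order to *know* that they may stop.

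**Main Contributions.**

- Every protocol with false-stop probability $\delta$ needs $\Omega(p\min\{p,\log(1/\delta)\})$ bits (Theorem 2, our main result). The proof shows that every pair of sets of $4k\times k$ matrices of Gaussian measure at least $e^{-ck^2}$ has many almost rank-deficient differences (Proposition 1).
- Algorithm 1 matches this bound for fixed $\kappa$ and $e^{-p}\le\delta\le1/p$. It runs on every strongly connected digraph and knows neither $\kappa$ nor $R$ (Theorem 1).
- For quadratic costs and an $\varepsilon$-accurate start, deterministic stopping costs $\Theta(p^2\log\kappa)$ bits, with absolute constants (Theorem 3).

By comparison, $O(p\log(2R/\varepsilon))$ bits suffice without error when a constant bound on $\kappa$ is known. Stopping can therefore cost a factor of order $p$ more than converging.

**Paper Organization.** Section II reviews earlier work. Sections III and IV give the background and the problem. Section V presents the algorithm, and Sections VI and VII the lower bounds. Section VIII treats sensor fusion, and Section IX concludes. The appendices prove the two analytic estimates.

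## II. Related Works

The study of bits in convex optimization began with Tsitsiklis and Luo [3]. Linearly convergent finite-bit methods appear in [4], [5], and the approach of [1] is accelerated in [2]. These works concern convergence on a given class of costs. Lower bounds quadratic in the dimension are known for linear systems and programs [6], [7]. They measure the difficulty of finding a solution, whereas our instances are solved by the starting point.

Accuracy certificates [8] use a bounded set known to contain the solution. Parameter-free methods [9] certify a small gradient, and the stopping rules of [10] assume a known modulus. Limits of certification for stochastic fixed-point iterations are studied in [11], and matrix-vector lower bounds for extreme eigenvalues in [12]. Oracle lower bounds do not apply to nodes that know their costs and may send arbitrary messages.

Closest to our lower bounds are results on singularity testing: deterministic bounds for integer matrices [13], and randomized bounds over finite fields [14]. Neither has a gap between singular and *well-conditioned* inputs. The gap changes the problem, since it permits nearly linear randomized protocols. Other communication problems about real subspaces are treated in [15], [16].

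Several ideas are borrowed. Lemma 5 adapts the density-restoring partition of [17]. Section VII uses a real analogue of the Fourier method of [14]. Algorithm 1 combines the randomly started power method [18], [19] with zooming [1], [20] and error feedback [21].

**Table I.** Two nodes, fixed condition number.

| Setting | Distance guarantee | Bits |
|---|---|---|
| Known curvature [3], [4] | certain | $\Theta(p\log(R/\varepsilon))$ for $R\gg\varepsilon$ |
| Local thresholds [1] | none | not applicable |
| Unknown curvature, $e^{-p}\le\delta\le1/p$ (Theorems 1, 2) | error $\delta$ | $\Theta(p\log(R/(\varepsilon\delta)))$ |
| Unknown curvature, deterministic, quadratic costs, $R=\varepsilon$ (Theorem 3) | certain | $\Theta(p^2)$ |

## III. Notation and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $s_{\min}$ for the least singular value, and $|S|$ for Lebesgue measure. The norm $\|\nabla^JA\|$ is the Euclidean norm of the array of all ordered $J$-th partial derivatives. The density of $\mathcal N(0,\sigma^2I)$ is $\varphi_\sigma$. Relative entropy is $\mathrm{KL}$, and $W_2$ is the quadratic Wasserstein distance. Logarithms are natural, and $c,C$ denote positive absolute constants.

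**Quantizers.** The map $q_\Delta$ rounds to the nearest point of $(\Delta/\sqrt p)\mathbb Z^p$, so $\|q_\Delta(y)-y\|\le\Delta/2$.

**Standard Facts.**

- **(F1)** Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Also $\mathbb E_P(\log\frac{dP}{dQ})_+\le\mathrm{KL}(P\|Q)+1/e$. Hence $\tilde P\le2P$ implies $\mathrm{KL}(\tilde P\|Q)\le2\,\mathrm{KL}(P\|Q)+2$.
- **(F2)** [22] For $Q=\mathcal N(0,s^2I)$, we have $W_2(P,Q)^2\le2s^2\,\mathrm{KL}(P\|Q)$.
- **(F3)** [23] Let $(z_0,z_1)$ be the $W_2$-optimal coupling of two densities that have finite second moments and are bounded by $H$. Then $(1-t)z_0+tz_1$ has a density bounded by $H$ for every $t\in[0,1]$.
- **(F4)** (Remez, see [24]) If $P$ is a polynomial of degree at most $J$ and $E\subset[0,1]$, then $\max_{[0,1]}|P|\le(4/|E|)^J\sup_E|P|$.
- **(F5)** [25] The singular values of a standard Gaussian $m\times k$ matrix, $m\ge k$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

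## IV. Problem Formulation

Node $v_i$ holds $f_i:\mathbb R^p\to\mathbb R$. Starting from the origin, the nodes minimize $F=\frac1n\sum_{i=1}^nf_i$.

**Assumption 1.** The digraph is strongly connected. The nodes know a spanning in-tree and a spanning out-tree rooted at $v_1$.

**Assumption 2.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ has a minimizer. The nodes know $n,L,\varepsilon,\delta$.

The trees do not depend on the costs, and we do not count their construction.

A protocol is **$\delta$-sound** if, on every instance satisfying Assumption 2, the following event has probability at most $\delta$: the protocol stops, and some node outputs a point farther than $\varepsilon$ from some minimizer. A sound protocol may run forever on a degenerate instance.

For $R\ge\varepsilon$, let $\mathcal C(\kappa,R)$ be the class of instances in which $F$ is $(L/\kappa)$-strongly convex, $\|x^*\|\le R$, and $\|\nabla f_i(0)\|\le LR$ for all $i$. A protocol has **cost** $B$ on this class if, on each of its instances, it stops within $B$ bits with probability at least $9/10$.

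**Problem P.** Find the least cost on $\mathcal C(\kappa,R)$ of a $\delta$-sound protocol.

The lower bounds use two nodes in the standard interactive model. Messages and outputs are arbitrary Borel functions of a node's data, the transcript, and public and private randomness. The protocol may be designed for the given $\kappa$ and $R$. Section VIII transfers the bounds to networks.

## V. Certified Stopping via Zooming

### A. Algorithm

The nodes compute the exact average of vectors $q_\Delta(y_i)$ by adding integers along the in-tree and broadcasting along the out-tree. Suppose $\|y_i\|\le M\Delta$ with $M\ge1$. Every partial sum is then an integer vector of norm at most $2nM\sqrt p$. By concavity of the logarithm, a self-delimiting code for its entries uses

$$O(p\log(2nM))\ \text{ bits per link.}\tag{1}$$

These strings can be cut into $N$-bit messages for any $N\ge1$.

**Algorithm 1: Quantized Gradient Descent with Certified Stopping**

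*Initialization.* Set $h_i^0=q_{L\varepsilon}(\nabla f_i(0))$ and $G^0=\|\frac1n\sum_ih_i^0\|+L\varepsilon$. Node $v_1$ privately draws a uniform unit vector $\omega$.

*Iteration.* For the phases $K=2,4,8,\dots$, set
$$\tau=\frac{\delta}{2K\sqrt p},\qquad\rho=\frac{\tau\varepsilon}{15K},\qquad\vartheta=1+\frac1{2K},\qquad T=\Big\lceil\frac{\log(3/\tau)}{\log\vartheta}\Big\rceil .$$

1. *Zoom-in.* Set $x=0$, $h_i=h_i^0$, $G=G^0$, and repeat:
   - (a) Set $h_i\leftarrow h_i+q_{G/K}(\nabla f_i(x)-h_i)$. Obtain $g=\frac1n\sum_ih_i$ by averaging the increments.
   - (b) If $\|g\|>2G$, go to the next phase.
   - (c) If $G\le L\rho/(8K)$, go to Step 2. Otherwise set $x\leftarrow x-g/L$ and $G\leftarrow(1-\frac1{2K})G$.
2. *Zoom-out.* For each of the two signs, set $y=0$, $e_1=\pm n\rho\omega$ and $e_i=0$ for $i>1$. Repeat $T+1$ times:
   - (a) Set $d_i=q_{\rho/(8K)}(e_i)$, then $y\leftarrow y+\frac1n\sum_id_i$ and $e_i\leftarrow e_i-d_i$.
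   - (b) If $\|y\|>2\rho$, go to the next phase.
   - (c) Set $e_i\leftarrow\vartheta\big(e_i-(\nabla f_i(x+y)-h_i)/L\big)$, and then $y\leftarrow\vartheta(y-g/L)$.
3. Output $x$ and stop.

Step 1 finds a point with a small gradient. Step 2 displaces this point at random, and alternates a gradient step with a slight magnification. Sufficient curvature keeps the displacement bounded. If a minimizer is far away, the component of the displacement toward it grows until the test fails. The private remainders $e_i$ retain all rounding errors, so coarse messages cannot erase this component.

### B. Analysis of Algorithm 1

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is $\delta$-sound for $0<\delta\le1/2$. On $\mathcal C(\kappa,R)$ it always stops, and each link carries*
$$O\Big(\kappa\log(2n\kappa)\;p\log\frac{p\kappa R}{\varepsilon\delta}\Big)\ \text{bits.}$$

*Proof.* In Step 2, put $w=y+\frac1n\sum_ie_i$. Initially $w=\pm\rho\omega$. Step 2(a) leaves $w$ unchanged and ensures $\|w-y\|\le\rho/(16K)$. Step 2(c) gives exactly
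$$w^+=\vartheta\big(w-\nabla F(x+y)/L\big).\tag{2}$$

*Soundness.* The point $x$ tested in phase $K$ does not depend on $\omega$, and $\|\nabla F(x)\|\le3G\le L\rho$. Suppose a minimizer $x^*$ satisfies $\|x^*-x\|>\varepsilon$, and let $d$ be the unit vector from $x$ to $x^*$.

Convexity gives $\langle\nabla F(x+y),x^*-x-y\rangle\le0$. For $\|y\|\le2\rho$, it follows that $\langle\nabla F(x+y),d\rangle\le6L\rho^2/\varepsilon$. Since $6\vartheta\rho^2/\varepsilon\le(\vartheta-1)\tau\rho$, equation (2) yields
$$\langle w^+,d\rangle-\tau\rho\ge\vartheta\big(\langle w,d\rangle-\tau\rho\big).$$

If all checks are passed, then $\|w\|\le3\rho$ after $T$ updates. Using both signs, we obtain $|\langle\omega,d\rangle|\le\tau+3\vartheta^{-T}\le2\tau$. This event has probability at most $2\tau\sqrt p=\delta/K$. These bounds sum to $\delta$.

*Termination.* Let $K\ge\kappa$. The map $x\mapsto x-\nabla F(x)/L$ is $(1-1/K)$-Lipschitz, so an exact step reduces the gradient norm by that factor. Quantization adds at most $G/(2K)$. Thus Step 1 maintains $\|\nabla F(x)\|\le G$ and reaches Step 2. There, $\|w\|\le\rho$ implies
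$$\|w^+\|\le\vartheta\Big(1-\frac1K+\frac1{8K}+\frac1{16K}\Big)\rho\le\rho .$$
Hence all checks are passed.

*Cost.* Since $G^0\le3LR$, phase $K$ computes $O(K\log(pKR/(\varepsilon\delta)))$ averages. The vectors being quantized have norm at most $3G$ in Step 1 and at most $3n\rho$ in Step 2. So (1) applies with $M=O(nK)$. For the initialization it applies with $M=R/\varepsilon$. Summing over $K\le2\kappa$ proves the bound. ∎

**Remark 1 (Known curvature).** If $\kappa$ is a valid known bound, run Step 1 with $K=2\kappa$ until $G\le L\varepsilon/\kappa$. This never errs, and costs $O(p\log(2R/\varepsilon))$ bits for fixed $n$ and $\kappa$.

## VI. The Price of Confidence

### A. Hard Instances

By rescaling, assume $L=50$ and $\varepsilon=1$. For $X,Y\in\mathbb R^{m\times k}$ of norm at most $7$ and $a\in\mathbb R^m$, define on $x=(u,w)\in\mathbb R^k\times\mathbb R^m$
$$f_1(x)=\tfrac12\|Xu-w-a\|^2,\qquad f_2(x)=\tfrac12\|Yu-w\|^2.\tag{3}$$
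If $p>k+m$, both nodes add $L/2$ times the squared norm of the remaining coordinates. Write $Z=X-Y$.

**Lemma 1.** *The costs (3) satisfy Assumption 2. If $Z$ is injective, the minimizer is unique and $u^*=Z^+a$, where $Z^+$ is the pseudoinverse. If $s_{\min}(Z)\ge s$ and $\|a\|\le s/27$ for some $s\in(0,1]$, the instance belongs to $\mathcal C(16200/s^2,1)$.*

*Proof.* Each Hessian has norm at most $50$. Minimizing over $w$ leaves a multiple of $\|Zu-a\|^2$.

Put $r_1=Xu-w$ and $r_2=Yu-w$. Then $\|u\|\le(\|r_1\|+\|r_2\|)/s$ and $\|w\|\le7\|u\|+\|r_2\|$. Thus $\|x\|\le9(\|r_1\|+\|r_2\|)/s$, which gives $\nabla^2F\succeq(s^2/324)I$.

At the minimizer, $F(x^*)\le F(0)$ gives $\|r_1\|+\|r_2\|\le3\|a\|$, so $\|x^*\|\le1$. Finally, $\|\nabla f_i(0)\|\le8\|a\|\le L$. ∎

Let $m=4k$, where $k$ is a multiple of $8$. Let $\gamma$ be the law of a matrix with independent $\mathcal N(0,1/k)$ entries, and let $P_0=\gamma\otimes\gamma$. For $0<\sigma\le1$, define
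$$\Psi_\sigma(Z)=\mathbb E_{v\sim\mathcal N(0,I)}\big[\varphi_\sigma(Zv)\,\mathbf 1\{\|v\|^2\ge k/8\}\big].\tag{4}$$

Let $P_\sigma$ be the probability law whose density with respect to $P_0$ is proportional to $\Psi_\sigma(X-Y)$. In the associated joint law of $(X,Y,v)$, the vector $Zv$ given $v$ is centered Gaussian with variance at most $\sigma^2$ per coordinate. Therefore
$$\mathbb E_{P_\sigma}\,s_{\min}(Z)^2\le32\sigma^2,\qquad P_\sigma(s_{\min}(Z)=0)=0.\tag{5}$$

**Proposition 1 (Large rectangles contain almost singular pairs).** *There are absolute constants $c_0,C_0>0$ with the following property for all large $k$. If $S,S'\subset\{X:\|X\|\le4\}$ are Borel and $P_0(S\times S')\ge e^{-c_0k^2}$, then for every $\sigma\in(0,1]$,*
$$P_\sigma(S\times S')\ge e^{-C_0k}\,P_0(S\times S').$$

*Proof.* See Appendix A. ∎

The hypothesis has exponent $k^2$, while the loss has exponent $k$ and does not depend on $\sigma$.

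### B. The Lower Bound

**Theorem 2.** *There are absolute constants $c,p_0,\kappa_0>0$ such that, for $p\ge p_0$, $\kappa\ge\kappa_0$, $R\ge\varepsilon$ and $0\le\delta\le1/100$, every $\delta$-sound two-node protocol has cost*
$$B\ge c\,p\Big(\log\frac R\varepsilon+\min\Big\{p,\log\frac1\delta\Big\}\Big)$$
*on $\mathcal C(\kappa,R)$. This remains true if soundness is required only for least-squares costs with a strongly convex sum.*

*Proof.* We may increase $\delta$ so that $\delta\ge e^{-p}$. Take $k=8\lfloor p/40\rfloor$ and $\kappa_0=64800$.

*Step 1: a test for singularity.* Suppose the nodes hold $X$ and $Y$ of norm at most $4$. Node $v_1$ draws $a$ uniformly from the ball of radius $1/54$. The nodes run the protocol on (3) for at most $B$ bits. If $s_{\min}(Z)\ge1/2$, then by Lemma 1 it stops with probability at least $9/10$.

Now let $0<s_{\min}(Z)\le s_0$. Fix all randomness except $a$. Node $v_2$ then has at most $2^B$ possible outputs. Let $\ell$ and $r$ be left and right singular vectors for $s_{\min}(Z)$, so that
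$$\langle u^*,r\rangle=\langle a,\ell\rangle/s_{\min}(Z).$$
A given output can be correct only if $\langle a,\ell\rangle$ lies in a given interval of length $2s_0$. Choose $s_0=s_0(B,k,\delta)$ so small that any $2^B$ such intervals have total probability at most $\delta$. A correct stop then has probability at most $\delta$. By soundness, the run stops with probability at most $2\delta$.

*Step 2: repetition.* Make $t=\lceil4(C_0+1)k/\log(1/\delta)\rceil$ independent runs. Say that $(X,Y)$ is *accepted* if both norms are at most $4$ and at least half of the runs stop. By (F5) and Markov's inequality, acceptance has probability at least $3/4$ under $P_0$. By Step 1 and (5),
$$\limsup_{\sigma\to0}P_\sigma(\text{accept})\le2^t(2\delta)^{t/2}\le\delta^{t/4}\le e^{-(C_0+1)k}.\tag{6}$$

*Step 3: rectangles.* Suppose $tB\le c_0k^2$. Fix all randomness, including the vectors $a$. The accepted pairs form a disjoint union of at most $2^{tB}$ rectangles. Those of $P_0$-measure below $e^{-c_0k^2}$ have total measure at most $1/4$.

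Apply Proposition 1 to the other rectangles and average over the randomness. This gives $P_\sigma(\text{accept})\ge e^{-C_0k}/2$ for every $\sigma$, contradicting (6). Hence
$$B>c_0k^2/t\ge c\,p\min\{p,\log(1/\delta)\}.\tag{7}$$

*Step 4: accuracy.* We use the packing argument of [3]. Let $f_1=\frac L2\|x-2b\|^2$ and $f_2=\frac L2\|x\|^2$, so that $x^*=b$. Let $b$ range over a $3\varepsilon$-separated subset of the ball of radius $R/2$, of size at least $(R/(6\varepsilon))^p$. Node $v_2$ identifies $b$ with probability at least $0.89$, so $2^B\ge0.89(R/(6\varepsilon))^p$. Since (7) implies $B\ge cp$, the two bounds combine to give the claim. ∎

**Corollary 1.** *For two nodes, fixed $\kappa\ge\kappa_0$, large $p$ and $e^{-p}\le\delta\le1/p$, the answer to Problem P is $\Theta(p\log(R/(\varepsilon\delta)))$.*

## VII. Deterministic Stopping

A different argument gives the exact dependence on $\kappa$ for deterministic protocols.

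**Lemma 2.** *Let $k\ge2$, and let $S,S'\subset\mathbb R^{k\times k}$ be bounded Borel sets. Suppose that, for some $s>0$, no pair in $S\times S'$ satisfies $0<|\det(X-Y)|<s$. Then for $0<t\le1$,*
$$\Big|\int_S\int_{S'}|\det(X-Y)|^{-k+\mathrm it}\,dY\,dX\Big|\le t^{-k}(C/k)^{k^2/2}\sqrt{|S||S'|}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *There is an absolute constant $\kappa_1$ such that, for $p\ge4$ and $\kappa\ge\kappa_1$, every deterministic two-node protocol that never stops wrongly has cost $\Omega(p^2\log\kappa)$ on $\mathcal C(\kappa,\varepsilon)$. If all costs are restricted to be quadratic, the optimal cost is $\Theta(p^2\log\kappa)$.*

*Proof.* Use (3) with $m=k=2\lfloor p/4\rfloor$. Define $\theta$ by $16200/(\theta/8)^2=\kappa$. We may assume $2^B\le M:=\lceil\theta^{-k^2}\rceil$, since otherwise the lower bound holds.

*Step 1: well-conditioned differences.* Let $\mathcal Z$ consist of the matrices
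$$Z=\begin{pmatrix}Z_1&Z_2\\Z_3&Z_3Z_1^{-1}Z_2+\theta Z_4\end{pmatrix}$$
with blocks of order $k/2$, where $Z_1-I$, $Z_2$, $Z_3$ and $Z_4-I$ have norm at most $1/2$. Block elimination shows that the singular values of $Z$ lie in $[\theta/8,6]$, and that $|\det Z|\le(3/2)^k\theta^{k/2}$.

Let $V_h$ be the volume of the operator-norm unit ball of $\mathbb R^{h\times h}$. The standard Gaussian density is at most $1$, so (F5) gives $V_h\ge(c/h)^{h^2/2}$. Since $|\mathcal Z|=2^{-k^2}V_{k/2}^4\theta^{k^2/4}$,
$$\int_{\mathcal Z}|\det Z|^{-k}dZ\ge(c/k)^{k^2/2}\,\theta^{-k^2/4}.\tag{8}$$

*Step 2: rectangles.* Let $a$ range over the grid $\beta\{0,\dots,M\}^k$, where $\beta=\theta/(216kM)$. For each complete transcript $\chi$ of length at most $B$, define two sets:

- $S_\chi$ consists of the $X$ with $\|X\|\le1$ for which the grid points $a$ with $(X,a)$ consistent with $\chi$ affinely span $\mathbb R^k$.
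- $S'_\chi$ consists of the $Y$ with $\|Y\|\le7$ that are consistent with $\chi$.

These rectangles cover all pairs with $\|X\|\le1$ and $X-Y\in\mathcal Z$. Indeed, for such a pair the protocol stops within $B$ bits for every $a$, by Lemma 1. Some transcript therefore occurs for more than $(M+1)^{k-1}$ grid points, and no hyperplane contains that many.

Let $(X,Y)\in S_\chi\times S'_\chi$ with $Z$ invertible. There are affinely independent grid points $a_0,\dots,a_k$ for which node $v_2$ gives the same output. Correctness implies $\|Z^{-1}(a_j-a_0)\|\le2$ for every $j$. The differences $a_j-a_0$ have a determinant of modulus at least $\beta^k$. Hadamard's inequality gives
$$(\beta/2)^k\le|\det Z|\le8^k .$$

*Step 3: counting.* Put $1/t=k\log(2/\beta)=O(k^3\log(1/\theta))$. Then $\operatorname{Re}|\det Z|^{\mathrm it}\ge\cos1>1/2$ almost everywhere on each rectangle. Summing Lemma 2 over the transcripts and using (8), we obtain
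$$V_k(c/k)^{k^2/2}\theta^{-k^2/4}\le2^{B+1}\,t^{-k}(C/k)^{k^2/2}\,7^{k^2/2}V_k .$$
Thus $2^B\ge\big(c\,\theta^{-1/4}/\log(1/\theta)\big)^{k^2}$. For $\kappa\ge\kappa_1$, this gives $B\ge cp^2\log\kappa$.

*Step 4: upper bound for quadratic costs.* For $\eta=1,\frac12,\frac14,\dots$, each node describes its Hessian to operator-norm accuracy $\eta L$, and its gradient at the origin to accuracy $\eta L\varepsilon$. A ball in a $d$-dimensional normed space is covered by $5^d$ balls of half the radius. Each refinement therefore takes $O(p^2)$ bits, as does the first description on $\mathcal C(\kappa,\varepsilon)$.

Let $\tilde H$ and $\tilde g$ be the averaged approximations. The nodes stop at $\tilde x=-\tilde H^{-1}\tilde g$ once $\tilde H\succeq2\eta L(1+\|\tilde x\|/\varepsilon)I$. In that case
$$\nabla^2F\succeq\eta L(1+\|\tilde x\|/\varepsilon)I,\qquad\|\nabla F(\tilde x)\|\le\eta L(\|\tilde x\|+\varepsilon),$$
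so $\|\tilde x-x^*\|\le\varepsilon$. On $\mathcal C(\kappa,\varepsilon)$, any $\eta\le1/(10\kappa)$ gives $\tilde H\succeq9\eta LI$ and $\|\tilde x\|\le2\varepsilon$, so the nodes stop. ∎

## VIII. Application: Distributed Sensor Fusion

Suppose that sensor $v_i$ measures $b_i\approx C_ix$ and has cost $\frac12\|C_ix-b_i\|^2$. The instances (3) have this form, with $C_1=[X,-I]$ and $C_2=[Y,-I]$. Neither sensor can locate the target alone. Together they locate it stably, and their initial estimate is already accurate. The communication in (7) and in Theorem 3 is spent only on confirming this.

The bounds extend to any network. Split the nodes into groups of sizes $n_1,n_2\ge n/3$, and give every node of group $j$ the cost $\frac n{3n_j}f_j$. The average cost is $(f_1+f_2)/3$, so $\kappa$ changes only by a factor $3/2$. Two parties can simulate the groups.

If $e$ links cross the cut and messages have $N$ bits, each round takes $O(eN)$ bits to simulate, even when silence carries information. Stopping therefore requires
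$$\Omega\Big(\frac{p\min\{p,\log(1/\delta)\}}{eN}\Big)\ \text{rounds,}$$
and $\Omega(p^2\log\kappa/(eN))$ rounds for deterministic protocols. This applies to every quantizer and every event-triggering rule.

## IX. Conclusions and Future Directions

When curvature is unknown, stopping has a communication cost of its own. For $e^{-p}\le\delta\le1/p$ and fixed condition number, it is of order $p$ bits per bit of confidence. For quadratic costs, deterministic stopping is as expensive as exchanging the Hessians.

Two questions remain open for randomized protocols. Our bounds do not match when $\kappa$ grows with $p$. At constant $\delta$ and $R=\varepsilon$, they leave a gap between $p$ and $p\log p$.

## Appendix A: Proof of Proposition 1

The idea is to compare the laws of $Xv$ and $Yv$ for a typical $v$. They are close in transport distance. Once atypical rows have been removed, they are also smooth to order $k/8$. These two properties force them to overlap.

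Throughout, $k$ is a large multiple of $8$, $J=k/8$, and $0<\sigma\le1$.

**Lemma 3 (Close smooth densities overlap).** *There are absolute constants $r,C>0$ with the following property. Let $A,A'$ be probability densities on $\mathbb R^d$, where $d\le4k$. Suppose that*
$$\|A\|_\infty\le e^{32k},\qquad\int\|\nabla^JA\|^2\le e^{32k}k^J,\qquad\int\|z\|^2A(z)\,dz\le32k,$$
*that the same bounds hold for $A'$, and that $W_2(A,A')\le r\sqrt k$. Then*
$$\iint A(z)A'(z')\varphi_\sigma(z-z')\,dz\,dz'\ge e^{-Ck}.$$

*Proof.* Convolve both densities with $\varphi_{\sigma/\sqrt2}$, keeping their names. They become smooth, their second moments are at most $34k$, and the other hypotheses persist. We must bound $\int AA'$ from below.

Let $(z_0,z_1)$ be the optimal coupling, and put $z_t=(1-t)z_0+tz_1$. By (F3), $z_t$ has density at most $e^{32k}$. Consider the following five inequalities:

1. $\|z_1-z_0\|\le4r\sqrt k$.
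2. $A(z_0)\ge e^{-C_2k}$ and $A'(z_1)\ge e^{-C_2k}$.
3. $\int_0^1\|\nabla^JA(z_t)\|^2dt\le16e^{64k}k^J$, and likewise for $A'$.

Each fails with probability at most $1/16$. For items 1 and 3, this is Markov's inequality. For item 2, a ball of radius $O(\sqrt k)$ carries mass at least $31/32$ and has volume $e^{O(k)}$. Thus $C_2$ can be chosen as an absolute constant independent of $r$.

Assume that all five hold. Let $P$ be the Taylor polynomial of degree $J-1$ of $t\mapsto A(z_t)$ at $0$. The integral form of the remainder gives, on $[0,1]$,
$$|A(z_t)-P(t)|\le\frac{(4r\sqrt k)^J\cdot4e^{32k}k^{J/2}}{(J-1)!}\le4Je^{32k}(32er)^J.\tag{9}$$

Put $\zeta=20^{-J}e^{-C_2k}$. Since $J=k/8$, a small enough absolute $r$ makes (9) at most $\zeta/2$. Since $P(0)\ge e^{-C_2k}$, (F4) shows that $|P|\le\zeta$ on a set of measure at most $1/5$. As $A\ge0$, we have $A(z_t)\ge\zeta/2$ outside this set.

Expansion at $t=1$ gives the same conclusion for $A'$. Therefore
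$$e^{32k}\int AA'\ \ge\ \mathbb E\int_0^1A(z_t)A'(z_t)\,dt\ \ge\ \frac{11}{16}\cdot\frac35\cdot\frac{\zeta^2}4 .\qquad∎$$

We now allow matrices of size $(4k-j)\times(k-j)$, where $0\le j\le k/2$. The entries under $\gamma$ keep variance $1/k$, and (4) keeps the threshold $k/8$. For probability laws on such matrices, put
$$\mathcal O(\pi,\pi')=\mathbb E_{\pi\otimes\pi'}\Psi_\sigma(X-Y).$$

Call $\pi$ **$D$-dense** if $\pi\le e^D\gamma$ and $\|X\|\le4$ almost surely. Call it **spread** if, for every unit vector $\lambda$, the law of $X^\top\lambda$ is at most $2e^k\,\mathcal N(0,I/k)$.

**Lemma 4 (Spread laws).** *There are absolute constants $c_1\in(0,1/4]$ and $C_1$ such that $\mathcal O(\pi,\pi')\ge e^{-C_1k}$ whenever both laws are $c_1k^2$-dense and spread.*

*Proof.* Split $X=[X_1,X_2]$ and $v=(v_1,v_2)$, where $X_1$ has $2J=k/4$ columns. Then $X_2$ has at least $k/4$ columns.

*Truncation.* Apply (F1), conditionally on $X_1$, to the columns of $X_2$ in a random orthonormal basis. The conditional relative entropy of $X_2v_2$ given $X_1$, with respect to $\mathcal N(0,\|v_2\|^2I/k)$, then has mean at most $4c_1k\le k$ over $v_2$.

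Call $v_2$ *good* if this entropy is at most $8k$ under both $\pi$ and $\pi'$, and $\|v_2\|^2\ge k/8$. This has probability at least $1/2$. Fix a good $v_2$.

Let $\psi_{X_1}$ be the conditional Lebesgue density of $X_2v_2$. The reference Gaussian density is at most $e^k$. By (F1) and Markov's inequality, the event $E=\{\psi_{X_1}(X_2v_2)\le e^{20k}\}$ has $\pi(E)\ge1/2$.

Put $\tilde\psi_{X_1}=\psi_{X_1}\mathbf 1\{\psi_{X_1}\le e^{20k}\}/\pi(E)$. Under $\pi(\cdot\mid E)$, the vector $Xv$ has density
$$A_v(z)=\mathbb E_\pi\,\tilde\psi_{X_1}(z-X_1v_1).$$
We have $\|A_v\|_\infty\le2e^{20k}$ and $\|\tilde\psi_{X_1}\|_2^2\le4e^{20k}$. Define $A'_v$ from $\pi'$ in the same way.

*Smoothness.* Let $\Phi_{X_1}$ be the Fourier transform of $\tilde\psi_{X_1}$, and let $\bar X_1$ be an independent copy of $X_1$. Averaging over the Gaussian vector $v_1$ gives
$$\mathbb E_{v_1}|\hat A_v(\xi)|^2=\mathbb E\Big[\Phi_{X_1}(\xi)\overline{\Phi_{\bar X_1}(\xi)}\,e^{-\|(X_1-\bar X_1)^\top\xi\|^2/2}\Big].$$
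By symmetry and the inequality $2|ab|\le|a|^2+|b|^2$, this is at most
$$\mathbb E\Big[|\Phi_{X_1}(\xi)|^2e^{-\|(X_1-\bar X_1)^\top\xi\|^2/2}\Big]\le2e^k\Big(1+\frac{\|\xi\|^2}k\Big)^{-J}\mathbb E|\Phi_{X_1}(\xi)|^2.$$

The last step applies spreadness to $\bar X_1$. It also uses $\mathbb Ee^{-\|g-y\|^2/2}\le(1+s^2)^{-J}$, valid for $g\sim\mathcal N(0,s^2I_{2J})$ and every $y$. Multiplying by $\|\xi\|^{2J}$ and applying Plancherel's theorem, we get
$$\mathbb E_{v_1}\int\|\nabla^JA_v\|^2\le8e^{21k}k^J.\tag{10}$$

*Closeness.* Let $Q_v=\mathcal N(0,\|v\|^2I/k)$. Applying (F1) in a random basis of all the columns gives
$$\mathbb E_v\,\mathrm{KL}(\mathrm{law}_\pi(Xv)\,\|\,Q_v)\le2c_1k.$$
Suppose this entropy is at most $200c_1k$ and $\|v\|^2\le2k$. Since $\pi(\cdot\mid E)\le2\pi$, (F1) and (F2) give
$$W_2(A_v,Q_v)^2\le4(400c_1k+2).\tag{11}$$
Moreover, $A_v$ has second moment at most $16\|v\|^2\le32k$.

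*Conclusion.* Apply Markov's inequality with factor $100$ to (10) and to the last entropy bound, for both laws. With probability at least $1/4$, the vector $v_2$ is good, all four resulting bounds hold, and $\|v\|^2\le2k$.

Choose $c_1$ so small that (11) implies $W_2(A_v,A_v')\le r\sqrt k$ for large $k$. Lemma 3 then applies. Undoing the two conditionings costs a factor of at most $4$, so $\mathcal O(\pi,\pi')\ge e^{-Ck}/16$. ∎

**Lemma 5 (Decomposition).** *A $D$-dense law $\pi$ satisfies at least one of the following.*

- *(a) There is a spread, $(D+1)$-dense law $\tilde\pi\le2\pi$.*
- *(b) There are countably many disjoint sets $E_i$ of total mass at least $1/2$, and unit vectors $\lambda_i$, with this property. Under $\pi(\cdot\mid E_i)$, the conditional law of the rows orthogonal to $\lambda_i$, given $X^\top\lambda_i$, is almost surely at most $e^{D-k}\gamma$.*

*Proof.* Call a Borel set $E$ of positive mass *heavy* if the following holds for some unit $\lambda$. Under the unnormalized restriction $\pi|_E$, the density of $X^\top\lambda$ with respect to $\mathcal N(0,I/k)$ is almost everywhere either zero or at least $e^k$.

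Take a maximal disjoint family of heavy sets $E_i$. It is countable. Let $E_0$ be the complement of its union.

For every $\lambda$, the corresponding density under $\pi|_{E_0}$ is at most $e^k$ almost everywhere. Otherwise, the part of $E_0$ on which it exceeds $e^k$ would be another heavy set. If $\pi(E_0)\ge1/2$, conditioning on $E_0$ gives (a).

Otherwise (b) holds, because the conditional density is a joint density at most $e^D$ divided by a marginal density at least $e^k$. ∎

*Proof of Proposition 1.* We prove the following claim by induction on the integer $t\ge0$. If $t+j\le c_1k$, and $\pi,\pi'$ are $D$-dense and $D'$-dense with $D+D'\le tk/2$, then
$$\mathcal O(\pi,\pi')\ge\tfrac14\,100^{-t}e^{-C_1k}.\tag{12}$$

If both laws satisfy Lemma 5(a), then (12) follows from Lemma 4. Otherwise, by symmetry, assume that $\pi$ satisfies (b). This forces $D\ge k$, so it cannot occur when $t=0$.

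Fix a piece $E_i$, write $\lambda=\lambda_i$, and condition on both $X^\top\lambda$ and $Y^\top\lambda$. With $\pi'$-probability at least $1/2$, the density of $Y^\top\lambda$ with respect to $\mathcal N(0,I/k)$ is at least $1/2$. In that case the remaining rows of $Y$ have conditional law at most $e^{D'+1}\gamma$.

Choose a unit vector $e$ whose span contains $Z^\top\lambda$. It depends only on the conditioned rows. Let $X^\circ,Y^\circ$ be the compressions of $X,Y$ to maps from $e^\perp$ to $\lambda^\perp$, and let $Z^\circ=X^\circ-Y^\circ$. These matrices have one row and one column fewer. The matrices $X^\circ$ and $Y^\circ$ are conditionally independent, and their laws are $(D-k)$-dense and $(D'+1)$-dense. The induction hypothesis therefore applies with $(t-1,j+1)$.

Write $v=v^\circ+se$ with $v^\circ\perp e$. Then $Zv^\circ$ lies in $\lambda^\perp$ and equals $Z^\circ v^\circ$. Using the symmetry of $s\sim\mathcal N(0,1)$ and $\cosh\ge1$, we get
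$$\mathbb E_s\,\varphi_\sigma(Zv)\ \ge\ \varphi_\sigma(Zv^\circ)\,\mathbb E_s\exp\Big(-\frac{s^2\|Ze\|^2}{2\sigma^2}\Big)\ \ge\ \frac{\varphi_\sigma(Z^\circ v^\circ)}{2.51\sqrt{\sigma^2+\|Ze\|^2}} .$$
The last density is in one dimension fewer, and $2.51$ bounds the one-dimensional Gaussian normalizing constant.

Since $\|Z\|\le8$ and $\|v\|\ge\|v^\circ\|$, it follows that $\Psi_\sigma(Z)\ge\Psi_\sigma(Z^\circ)/21$. Sum over the pieces and integrate over the conditioned rows. The total loss is a factor of at most $2\cdot2\cdot21\le100$, which proves (12).

Finally, take $j=0$, $t=\lfloor c_1k\rfloor$ and $c_0=c_1/4$. Let $\pi$ and $\pi'$ be $\gamma$ conditioned on $S$ and on $S'$. Then (12) gives
$$\mathbb E_{P_0}[\Psi_\sigma(Z)\mid S\times S']\ge e^{-C_0k}.$$

It remains to bound the normalizing constant of $P_\sigma$. For fixed $v$ with $\|v\|^2\ge k/8$, the quantity $\mathbb E_{P_0}\varphi_\sigma(Zv)$ is the value at zero of a Gaussian density with variance $\sigma^2+2\|v\|^2/k\ge1/4$ per coordinate. This value is at most $1$. Hence $\mathbb E_{P_0}\Psi_\sigma(Z)\le1$, and the proposition follows. ∎

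## Appendix B: Proof of Lemma 2

We use the classical functional equation for determinant zeta integrals, in the form given in [26, Theorem 4.3]. Let $\phi$ be a Schwartz function on $\mathbb R^{k\times k}$, and let $\hat\phi(\Xi)=\int e^{\mathrm i\operatorname{tr}(\Xi^\top Z)}\phi(Z)\,dZ$. In the sense of analytic continuation in $\alpha$,
$$\int\phi(Z)|\det Z|^{\alpha-k}dZ=\frac{2^{k(\alpha-k)}}{\pi^{k^2/2}}\prod_{j=0}^{k-1}\frac{\Gamma(\frac{\alpha-j}2)}{\Gamma(\frac{j+1-\alpha}2)}\int\hat\phi(\Xi)|\det\Xi|^{-\alpha}d\Xi .\tag{13}$$

The integral on the right converges for $\operatorname{Re}\alpha<1$. If $\phi$ has compact support in the invertible matrices, the integral on the left converges for every $\alpha$.

Take $\phi=\mathbf 1_S*\mathbf 1_{-S'}$. This function is continuous and compactly supported. It vanishes where $0<|\det Z|<s$, and by continuity also where $\det Z=0$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\hat\phi\|_1\le(2\pi)^{k^2}\sqrt{|S||S'|}$. By mollification, (13) holds for this $\phi$ at $\alpha=\mathrm it$.

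By the reflection and duplication formulas, the $j$-th quotient in (13) has modulus
$$\frac{\sqrt\pi\,2^j}{|\sin(\pi(\mathrm it-j)/2)|\;|\Gamma(j+1-\mathrm it)|}\le\frac{2^{j+2}}{t\,j!}.$$
Here we used $|\sin(\pi(\mathrm it-j)/2)|\ge\sinh(\pi t/2)\ge t$ and $|\Gamma(j+1-\mathrm it)|\ge j!\,|\Gamma(1-\mathrm it)|\ge j!/2$. Since $\sum_{j<k}\log j!=\frac{k^2}2\log k-O(k^2)$, the lemma follows. ∎
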